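\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Distribution-Free Low-Rank Matrix-Variate Logistic Regression at a Polylogarithmic Cost in Energy and Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
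This paper studies how much a rank-$r$ constraint helps in $m_1\times m_2$ matrix logistic regression when the covariate distribution is arbitrary and the labels may be almost deterministic. For each $t\le r\min\{m_1,m_2\}$, it gives a predictor that runs in time $\exp(\widetilde{\cO}(t))$ and has excess logistic risk $\widetilde{\cO}\big(r^2m_1m_2/((r^2+t)n)\big)$ from $n$ samples. The energy of the coefficient matrix enters only through the hidden logarithmic factors. Consequently, noiseless low-rank classifiers can be learned in subexponential time from polynomially fewer samples than vectorization needs, at a cost polylogarithmic in the inverse margin. A reduction and a low-degree bound give evidence that this tradeoff is optimal. The algorithm also applies to low-rank tensor models.
\end{abstract}

\section{Introduction}
Logistic regression (LR) describes a label $y\in\{-1,+1\}$ by log-odds, or logits, that are linear in the covariates. When the covariate is a matrix $\bX\in\R^{m_1\times m_2}$, such as an image or a multichannel recording, the model is
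\begin{align}
\bbP(y=1\mid\bX)=\psi(\ip{\bB}{\bX}),\quad \psi(u)=\frac1{1+e^{-u}}. \label{model}
\end{align}
The vectorized problem has $m_1m_2$ unknowns, while a coefficient matrix $\bB$ of rank $r$ has about $r(m_1+m_2)$.

Taki, Ghassemi, Sarwate and Bajwa \cite{taki21} derived a minimax lower bound proportional to the second number, and suggested that algorithms could be designed to realize the saving. They assume independent Gaussian entries in $\bX$ and bounded energy $\norm{\bB}_F^2$. Tensor versions followed \cite{taki23}, as did estimators whose guarantees need a Gaussian design \cite{cdxy} or depend on the conditioning of the design \cite{lee}. The role of the energy has been studied for vector LR with Gaussian design \cite{cm}. In linear regression, rank-constrained least squares needs no condition on the design \cite{law}, but it is a nonconvex problem.

We ask how much of the saving remains, and at what computational cost, when the covariates are arbitrary and the energy is very large. Two approaches are known to pay only logarithmically for the energy. The first ignores the rank. Improper LR on the vectorized data has excess risk $\widetilde{\cO}(m_1m_2/n)$ \cite{foster}, and linear programming attains this rate on noiseless labels. The second averages over a net of rank-$r$ matrices. It attains $\widetilde{\cO}(r(m_1+m_2)/n)$ and takes exponential time.

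We connect these two extremes. For any running time $\mathsf T$ between them, a small constant excess risk is attainable once
\begin{align}
n\log \mathsf T\ \ge\ r^2m_1m_2\cdot\mathrm{polylog}(nRm_1m_2), \label{tradeoff}
\end{align}
where $R$ bounds the mean absolute logit. We know of no earlier method between the extremes with polylogarithmic dependence on $R$. This dependence is the main difficulty. Bounds based on the norm of the logits grow polynomially with $R$, much as the perceptron bound grows with the inverse margin. They lose the entire saving when $R$ is a fixed power of the dimension.

Tradeoffs of the shape \eqref{tradeoff} are known for refuting random constraints \cite{rrs} and random polynomial equations \cite{hk}. \"Unal \cite{unal} obtained one for distinguishing the exact outputs of a worst-case polynomial map from random values, using the dimension count with which we also begin. A related count appears in \cite{dk}. Our observations are noisy signs rather than exact values. Recent work on functions of several halfspaces \cite{aps} also uses subexponential time, but does not aim at fewer samples than vectorization.

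The proof borrows several further ideas. Bounding $\ell_1$ processes by leverage scores comes from the theory of $\ell_1$ embeddings \cite{cp}. Lemma~\ref{clean} uses an elementary form of hypergraph containers \cite{bms,st}. Alternately discarding outliers and classifying the points of large margin is due to Blum, Frieze, Kannan and Vempala \cite{bfkv}, and our outer loop uses local case-control sampling \cite{fh}. The hardness evidence adapts the planted systems of \cite{hk} and the negatively spiked designs used for sparse regression in \cite{bdt}.

\section{Model and Problem Formulation}
Bold capitals denote matrices, and $[N]=\{1,\dots,N\}$. For a vector $v$, the restriction to a set $A$ is $v_A$. For a tuple $S=(i_1,\dots,i_j)$, we write $v^S=v_{i_1}\cdots v_{i_j}$ and $e_S=e_{i_1}\otimes\cdots\otimes e_{i_j}$. Logarithms are natural. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

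We observe $n\ge2$ independent copies of $(\bX,y)$ from \eqref{model}. The distribution of $\bX$ is unknown. The only assumptions are
\begin{align}
\mathrm{rank}(\bB)\le r,\qquad \E|\ip{\bB}{\bX}|\le R, \label{class}
\end{align}
for given $r\le\min\{m_1,m_2\}$ and $R\ge1$. In the setting of \cite{taki21}, with entries of variance $\sigma^2$ and $\norm{\bB}_F\le d$, one may take $R=1+\sigma d$. An intercept is absorbed by adding a row and a column, which raises the rank by at most one.

Since $\bB$ need not be identifiable, we measure prediction. A predictor returns a function $\theta:\R^{m_1\times m_2}\to\R$, which need not be linear. With $\ell(u)=\log(1+e^{-u})$, its excess risk on a fresh sample is
\begin{align*}
\cE(\theta)=\E\big[\ell(y\theta(\bX))-\ell(y\ip{\bB}{\bX})\big].
\end{align*}
This is the mean Kullback--Leibler (KL) divergence between the true and predicted laws of the label.

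Running time counts arithmetic operations for training and for one evaluation of $\theta$. As is customary, we treat semidefinite programs as solved exactly in time polynomial in their size. Ours have explicitly bounded solutions, and each use of a solution leaves constant-factor slack.

\section{A Time--Sample Tradeoff for Low-Rank Matrix Logistic Regression}
\subsection{Main Result}
For an integer $1\le t\le r\min\{m_1,m_2\}$, put
\begin{align*}
D_t=\frac{r^2m_1m_2}{r^2+t},\qquad \Gamma=\lceil\log(3nRm_1m_2)\rceil .
\end{align*}
As $t$ grows, $D_t$ falls from order $m_1m_2$ to order $r(m_1+m_2)$.

\begin{theorem}\label{main}
There is a randomized predictor $\widehat\theta$ with running time $\exp(Ct\Gamma^7)$ such that, for every covariate distribution and every $\bB$ satisfying \eqref{class},
\begin{align*}
\E\,\cE(\widehat\theta)\le C\Gamma^{18}\,\frac{D_t}{n}.
\end{align*}
\end{theorem}

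For example, take $m\times m$ matrices of bounded rank, $R\le\exp(m^{o(1)})$ and $0<\alpha<1$. Then $m^{2-\alpha+o(1)}$ samples and time $\exp(m^{\alpha+o(1)})$ give vanishing excess risk. The theorem also covers labels without noise.

\begin{corollary}\label{margin}
Suppose $y=\mathrm{sign}\ip{\bB}{\bX}$, where $\mathrm{rank}(\bB)\le r$ and $|\ip{\bB}{\bX}|\ge\gamma\norm{\bB}_F\norm{\bX}_F>0$ almost surely. Let $\Gamma'=\log(3nm_1m_2/\gamma)$. In time $\exp(Ct\Gamma'^{\,7})$ one can predict $y$ with error probability at most $C\Gamma'^{\,18}D_t/n$.
\end{corollary}

To assess $D_t$, consider the following testing problem. Under $\bbP_0$, the matrices $\bZ_1,\dots,\bZ_k$ have independent standard Gaussian entries. Under $\bbP_1$, each is projected onto the orthogonal complement of a hidden matrix $\bB_0=\bB_1\bB_2^T/\sqrt r$. Here $\bB_1\in\R^{m_1\times r}$ and $\bB_2\in\R^{m_2\times r}$ are independent and uniform among matrices with orthonormal columns.

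\begin{theorem}\label{hard}
(i) If $9(k+t)\le\eta D_t$ with $\eta<1$, then every polynomial $f$ of degree at most $t$ in $\bZ_1,\dots,\bZ_k$ satisfies
\[
|\E_1f-\E_0f|^2\le\tfrac{\eta}{1-\eta}\mathrm{Var}_0(f).
\]
(ii) Suppose a predictor has $\E\,\cE\le\min\{1,k/n\}/5000$ whenever $\bX$ is centered Gaussian and \eqref{class} holds with $R=1$. Then, with polynomial overhead, it yields a test whose acceptance probabilities under $\bbP_1$ and $\bbP_0$ differ by at least $1/4$.
\end{theorem}

The low-degree heuristic \cite{kwb} takes polynomials of degree $t$ as a proxy for algorithms with running time $\exp(t/\mathrm{polylog})$. Under it, Theorem~\ref{hard} says that such algorithms cannot have risk below $c\min\{1,D_t/n\}$ for $t\le cr\min\{m_1,m_2\}$. Theorem~\ref{main} is then optimal up to powers of $\Gamma$. This interpretation is conjectural, while both theorems are unconditional.

\subsection{Roadmap for Theorem \ref{main}}
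We work with the vector $v$ of logits on a pool of $N$ covariates that includes the query point. The conditioning of the covariates then plays no role. The rank constraint is used only to show that the tensors $v^{\otimes t}$ lie in a known subspace of small dimension. From the leverage scores of such subspaces we build a tractable convex set $\cK$ of small Gaussian width (Lemma~\ref{width}).

A label says almost nothing about the size of a large logit. The norm of $v$ can therefore be far larger than the signal in the labels, and a few huge logits can hide all the others. Write $v=a+b$, where $b$ holds the large entries. Lemma~\ref{clean} shows that, after about $D_t$ points are deleted, $v$ lies in a multiple of $\cK$ to which $b$ contributes only $\epsilon\norm{b}_1$. The points to delete come from a list of $\exp(\widetilde{\cO}(t))$ candidate sets.

The correlation of $b$ with the labels is nearly $\norm{b}_1$, so it now exceeds the noise. A convex program finds a set of points whose labels can be predicted and which carries half of $\norm{b}_1$. If this set is large, we have a useful predictor. If it is small, we delete it and repeat. After $\cO(\Gamma)$ halvings, $b$ is harmless. This gives a weak learner (Lemma~\ref{weak}), which we boost to obtain the rate $1/n$.

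\section{Proof of Main Result}
Fix covariates $\bX_1,\dots,\bX_N$ with $N\le e^\Gamma$, and an offset function $\theta_0$. Let
\[
\cV=\big\{(\ip{\bB'}{\bX_i}-\theta_0(\bX_i))_{i\in[N]}:\mathrm{rank}(\bB')\le r\big\}.
\]
For $A\subseteq[N]$, let $\cL_j=\mathrm{span}\{v_A^{\otimes j}:v\in\cV\}$ and let $\Pi_j$ be the orthogonal projection onto it. The \emph{leverage} of $S\in A^j$ is $\tau(S)=\norm{\Pi_je_S}_2^2$. These objects depend on $A$.

Write $\bB'$ as a product of an $m_1\times r$ and an $r\times m_2$ matrix. Then $v_A^{\otimes j}$ is a polynomial of degree at most $j$ in each factor, and its coefficients span $\cL_j$. Hence $\Pi_j$ can be computed in time $\exp(Cj\Gamma)$, and
\begin{align}
\sum_{S\in A^t}\tau(S)=\dim\cL_t\le(D/t)^t \label{dim}
\end{align}
with $D=e^2t(1+rm_1/t)(1+rm_2/t)$, because $\dim\cL_t\le\binom{rm_1+t}{t}\binom{rm_2+t}{t}$. If $t>r^2$, then $D\le8e^2D_t$. If $t\le r^2$, we take $D=m_1m_2+1\le4D_t$ and replace $t$ by $1$. In both cases \eqref{dim} holds and $D\ge t$, and it suffices to prove the theorem with $D$ in place of $D_t$.

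Set $L=2t\Gamma$. A \emph{pseudo-expectation} $\pE$ is a linear functional on polynomials of degree at most $L$ in $x\in\R^A$, with $\pE1=1$ and $\pE h^2\ge0$ whenever $\deg h\le L/2$. Let $\cK_A$ be the set of vectors $40\Gamma t^{-1/2}\,\pE x$ for which $z=\pE x^{\otimes L}$ satisfies
\begin{align}
z\in\cL_L,\quad \sum_{S\in A^L}\sqrt{\tau(S)}\,|z_S|\le1,\quad \pE\norm{x}_2^L\le1. \label{body}
\end{align}
This set is compact, convex and symmetric. It is described by a semidefinite program of size $\exp(Ct\Gamma^2)$. The first lemma shows that it cannot fit noise.

\begin{lemma}\label{width}
Let $\phi_i$, $i\in A$, be independent random $\lambda$-Lipschitz functions on $\R$, with $\phi_i(0)=0$ and $\E\phi_i(u)=0$ for all $u$. For every $\rho>0$,
\[
\E\sup_{F\in\rho\cK_A}\Big|\sum_{i\in A}\phi_i(F_i)\Big|\le C\lambda\rho\,\Gamma^2 .
\]
\end{lemma}

The second lemma is the structural core of the argument.

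\begin{lemma}\label{clean}
Let $0<\epsilon\le1/2$ and $D/\epsilon^2\le N$. Given $A\subseteq[N]$, one can list in time $\exp(Ct\Gamma^2/\epsilon)$ a family of sets $A'\subseteq A$, each with $|A\setminus A'|\le3\Gamma D/\epsilon^3$, with the following property. For every $v\in\cV$ and every decomposition $v=a+b$, some listed set satisfies
\begin{align}
v_{A'}\in\big(\sqrt D\,\norm{a_A}_2+\epsilon\norm{b_A}_1\big)\,\cK_{A'}. \label{member}
\end{align}
\end{lemma}

The third lemma combines the first two into a weak learner.

\begin{lemma}\label{weak}
Let $v(\bX)=\ip{\bB}{\bX}-\theta_0(\bX)$, with $\mathrm{rank}(\bB)\le r$. Let $(\bX,y)$ have any distribution such that $|v(\bX)|\le e^{2\Gamma}$ almost surely and
\[
\mu(\bX):=\E[y\mid\bX]=\tanh(v(\bX)/2).
\]
Let $1\le N\le e^\Gamma$. From $N-1$ samples one can build a random function $f$ with values in $[-1,1]$ such that, at an independent covariate,
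\begin{align}
\E[2f\mu-f^2]\ge\frac{c}{\Gamma}\,\E\mu^2-\frac{C\Gamma^{13}D}{N}. \label{gain}
\end{align}
Evaluating $f$ takes time $\exp(Ct\Gamma^7)$, given the values of $\theta_0$ at the samples and at the query.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Our predictor takes values in $[-\log n,\log n]$, so its KL divergence at any point is at most $\log(n+1)$. By Markov's inequality, the $n$ training covariates and the query all satisfy $|\ip{\bB}{\bX}|\le Rn^2$, except with probability $2/n$. Conditioning on this event preserves independence and \eqref{model}. At a cost of $2\Gamma/n$ in risk, we may therefore assume that this bound holds almost surely.

Split the data into $J=\lceil C\Gamma^3\rceil$ batches of size $n_1=\lfloor n/J\rfloor$, and start from $\theta_0=0$. Each round uses a new batch and does the following:
\begin{enumerate}
\item Keep each sample with probability $\psi(-y\theta_0(\bX))$.
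\item Apply Lemma~\ref{weak} to the kept samples to obtain $f$.
\item Replace $\theta_0$ by $\theta_0+f/2$, clipped to $[-\log n,\log n]$.
\end{enumerate}

Condition on the earlier rounds. Write $p=\psi(\ip{\bB}{\bX})$ and $p_0=\psi(\theta_0(\bX))$. Given $\bX$, a sample is kept with probability $w=p(1-p_0)+(1-p)p_0$. A kept label has log-odds $v=\ip{\bB}{\bX}-\theta_0(\bX)$ and mean $\mu=(p-p_0)/w$. Since $|v|\le2Rn^2\le e^{2\Gamma}$, Lemma~\ref{weak} applies.

For $|u|\le1$,
\begin{align*}
\ell(y(\theta_0+u))-\ell(y\theta_0)&=\log\big(1+\psi(-y\theta_0)(e^{-yu}-1)\big)\\
&\le\psi(-y\theta_0)(u^2-yu).
\end{align*}
Thus adding $f/2$ lowers the risk by at least $\frac14\E[w(2f\mu-f^2)]$. The law of a kept covariate has density $w/\E w$ with respect to the law of $\bX$. The number $N-1$ of kept samples is binomial, so $\E[1/N]\le1/((n_1+1)\E w)$. By \eqref{gain}, the expected decrease is at least
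\begin{align}
\frac c\Gamma\,\E\frac{(p-p_0)^2}{w}-\frac{C\Gamma^{16}D}{n}. \label{step}
\end{align}

For $0\le u\le e^\Gamma$ we have
\[
u\log u-u+1\le4\Gamma\,\frac{(u-1)^2}{u+1}.
\]
Indeed, for $u\le3$ the left side is at most $(u-1)^2$. For $u\ge3$ it is at most $\Gamma u$, and $(u-1)^2/(u+1)\ge u/3$. Apply this to the two likelihood ratios $p/p_0$ and $(1-p)/(1-p_0)$, which are at most $n+1$. The KL divergence at $\bX$ is then at most
\[
\frac{8\Gamma(p-p_0)^2}{(p+p_0)(2-p-p_0)}\le\frac{8\Gamma(p-p_0)^2}{w}.
\]
Clipping raises the loss by at most $\ell(\log n)\le1/n$. Together with \eqref{step}, this shows that the expected excess risks $\cE_j$ after $j$ rounds satisfy
\[
\cE_{j+1}\le(1-c/\Gamma^2)\,\cE_j+C\Gamma^{16}D/n .
\]
Since $\cE_0\le\log2$, we obtain $\cE_J\le C\Gamma^{18}D/n$.

Finally, store the value of each round's $\theta_0$ at all training covariates. Training and one prediction then need at most $J(n+1)$ evaluations of a weak learner.
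\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{margin}]
Normalize each $\bX$, and rescale $\bB$ to have norm $R=2\gamma^{-1}\log n$. A label drawn from \eqref{model} then differs from the noiseless label with probability at most $n^{-2}$. The two training sets are thus within $1/n$ in total variation. Wherever $\widehat\theta$ has the wrong sign, the true and predicted probabilities differ by at least $1/4$, so the KL divergence is at least $1/8$ by Pinsker's inequality. The error probability is at most $8\,\E\,\cE(\widehat\theta)+1/n$.
\end{IEEEproof}

\section{Discussion and Conclusion}
The saving suggested in \cite{taki21} is available for every covariate distribution, including problems whose labels are essentially deterministic. Reducing the vectorized sample size by a factor $s$ costs time $\exp(\widetilde{\cO}(r^2s))$, and Theorem~\ref{hard} gives evidence that this cost is necessary.

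The rank entered only through \eqref{dim} and the computation of $\cL_j$. Suppose more generally that the coefficient array is a known polynomial map of fixed degree $K$ in $k$ real parameters. Then $\dim\cL_t\le\binom{k+Kt}{Kt}$. The same proof gives Theorem~\ref{main} with $D_t$ replaced by
\[
D=e^K\,t\,(1+k/t)^K,
\]
and with $m_1m_2$ in $\Gamma$ replaced by $k$ times the ambient dimension. This covers the CP, Tucker and low separation rank models of \cite{taki21,taki23}. For $m\times\cdots\times m$ tensors of order $K$ and bounded CP rank, it gives $D=\cO(m^K/t^{K-1})$ for $t\le m$.

We have not optimized the powers of $\Gamma$, and the algorithm is not meant to be practical. The bound gives no saving once $\log R$ is a sufficiently large power of the dimension. Whether the dependence on the energy can be removed altogether remains open.

\section{Appendix}
\begin{IEEEproof}[Proof of Lemma \ref{width}]
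By symmetrization and the contraction principle \cite[Thm.~4.12]{lt}, the expectation is at most $4\lambda\rho$ times the Rademacher width of $\cK_A$. That width is at most $\sqrt{\pi/2}$ times the Gaussian width. It therefore suffices to show, for a standard Gaussian vector $g$, that
\begin{align}
\E\sup\ip{g}{\pE x}\le C\sqrt{L\Gamma}, \label{gw}
\end{align}
where the supremum is over all $\pE$ satisfying \eqref{body}.

Let $\He_L$ be the monic Hermite polynomial. Its roots are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{L-1}$. They lie in $[-2\sqrt L,2\sqrt L]$. As $L$ is even, $\He_L(u)\ge(u/2)^L$ for $|u|\ge4\sqrt L$, and $|\He_L(u)|\le(6\sqrt L)^L$ otherwise. Hence
\[
2^L\He_L(u)+(16\sqrt L)^L-u^L\ge0\quad\text{for all }u\in\R .
\]
A nonnegative univariate polynomial is a sum of squares $h(u)^2$. Ours is even, so by averaging over $u\mapsto-u$ we may take each $h$ even or odd, of degree at most $L/2$. Then $\norm{x}_2^L\,h(\ip gx/\norm x_2)^2$ is either the square of a polynomial in $x$, or $\norm x_2^2$ times such a square. Its pseudo-expectation is nonnegative.

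Define the symmetric tensor $W=W(g)$ by
\[
\ip{W}{x^{\otimes L}}=\norm x_2^L\,\He_L(\ip gx/\norm x_2).
\]
We obtain
\begin{align}
\ip{g}{\pE x}^L\le\pE\ip gx^L\le2^L\ip Wz+(16\sqrt L)^L. \label{sos}
\end{align}
The first inequality holds because $u^L$ minus any of its tangent lines is a sum of squares.

For $\tau(S)>0$, let $Y_S=\ip{W}{\Pi_Le_S}/\sqrt{\tau(S)}$. By \eqref{body},
\[
\ip Wz=\sum_Sz_S\ip{W}{\Pi_Le_S}\le\max_S|Y_S|.
\]
The Hermite identity $\E\ip W{x^{\otimes L}}\ip W{x'^{\otimes L}}=L!\,\ip x{x'}^L$ extends by linearity to symmetric tensors, and gives $\E Y_S^2=L!$. Each $Y_S$ is a polynomial of degree $L$ in $g$. Gaussian hypercontractivity \cite[Thm.~5.10]{janson} therefore gives $(\E|Y_S|^\Gamma)^{1/\Gamma}\le\Gamma^{L/2}\sqrt{L!}$. There are at most $e^{\Gamma L}$ tuples $S$, so
\[
\E\max_S|Y_S|\le e^L(\Gamma L)^{L/2}.
\]
Substituting in \eqref{sos} and applying Jensen's inequality proves \eqref{gw}.
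\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{clean}]
\emph{Leverage.} Every $\cL_j$ consists of symmetric tensors, so $\tau(S)$ does not depend on the order of $S$. Also $\cL_{j+j'}\subseteq\cL_j\otimes\cL_{j'}$. Hence, for any partition of the positions of $S$ into subtuples $S_1,\dots,S_l$,
\begin{align}
\tau(S)\le\tau(S_1)\cdots\tau(S_l). \label{sub}
\end{align}
Let $\omega(S)$ be the number of permutations of the positions that fix $S$. Comparing $\Pi_j$ with the projection onto all symmetric tensors gives
\begin{align}
\tau(S)\le\omega(S)/j!\quad\text{for }S\text{ of length }j. \label{cap}
\end{align}

\emph{Containers.} Let $\kappa=D/\epsilon^2$. Call a $t$-tuple \emph{heavy} if $\tau(S)>(\epsilon^2/t)^t$, and \emph{light} otherwise. By \eqref{dim}, there are fewer than $\kappa^t$ heavy tuples. For a tuple $s$ of length at most $t$, let $d(s)$ count the heavy tuples that begin with $s$. For $s$ of length less than $t$, define the \emph{container}
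\[
I_s=\{i:d(s,i)>d(s)/\kappa\}.
\]
There are at most $N^t$ containers, and each has fewer than $\kappa$ elements. Suppose a $t$-tuple is built one entry at a time, with each entry outside the container of the preceding entries. Then $d$ falls by a factor of at least $\kappa$ at each step and ends below $1$. Such a tuple is light.

\emph{The list.} We list every set obtained from $A$ as follows. First delete at most $L/\epsilon$ arbitrary points. Then, at most $1/\epsilon$ times, compute the containers of the current set and delete one of them. At most $(L+\kappa)/\epsilon\le3\Gamma D/\epsilon^3$ points are deleted. The list has at most $(N+1)^{L/\epsilon}(N^t+1)^{1/\epsilon}$ members, which gives the time bound.

Given $v=a+b$, put $M=\norm{b_A}_1$. Delete all $i$ with $|b_i|>\epsilon M/L$. Then delete containers $I$ with $\norm{b_I}_1>\epsilon M$ for as long as one exists. This ends at a listed set $A'$ on which
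\begin{align}
\norm{b_{A'}}_\infty\le\epsilon M/L,\qquad\norm{b_I}_1\le\epsilon M \label{spread}
\end{align}
for every container $I$ of $A'$. From now on all vectors, leverages and containers refer to $A'$.

\emph{Reduction to a sum.} Let
\[
\Lambda=\sum_{S\in(A')^L}\sqrt{\tau(S)}\,|v^S|,\qquad u=\frac{\sqrt D\,\norm a_2+\epsilon M}{\sqrt t}.
\]
Since $v^{\otimes L}\in\cL_L$, we have $|v^S|\le\sqrt{\tau(S)}\norm v_2^L$. Multiplying by $|v^S|$ and summing gives $\norm v_2^L\le\Lambda$. It suffices to prove $\Lambda\le(40\Gamma u)^L$. Evaluation at $v/(40\Gamma u)$ then satisfies \eqref{body}, and \eqref{member} follows. (If $u=0$, then $v=0$.)

\emph{Partitioning a tuple.} Expand $|v^S|\le\prod_l(|a_{i_l}|+|b_{i_l}|)$, so that each position receives type $a$ or type $b$. Given $S$ and the types, partition the positions as follows.

Group the $a$-positions into blocks of size $t$, leaving fewer than $t$ singletons. Group the $b$-positions greedily. Start with an empty tuple $s$, and append any unused $b$-position whose entry lies outside $I_s$. When $s$ reaches length $t$, it is a light block, and we start again. When no position can be appended, declare the positions of $s$ to be singletons. The unused $b$-positions form one last part, and all their entries lie in the container $I_s$.

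Such a partition, together with the types, assigns one of at most $2L/t+3=4\Gamma+3$ labels to each position. Fix this assignment and the last container $I$. By \eqref{sub}, their contribution to $\Lambda$ is at most a product of one factor for each part:
\begin{itemize}
\item An $a$-block contributes $\sum\sqrt{\tau(S')}\,|a^{S'}|\le(D/t)^{t/2}\norm a_2^t\le u^t$, by Cauchy--Schwarz and \eqref{dim}.
\item A light block contributes at most $(\epsilon M/\sqrt t)^t\le u^t$.
\item A singleton contributes at most $\max\{\norm a_1,M\}\le\sqrt N u$, because $t\le D$ and $t/\epsilon^2\le N$.
\item The last part, of size $j$, contributes at most $e^{t/2}(2u)^j$.
\end{itemize}
To check the last bound, note that appending $i$ to a tuple multiplies $\omega$ by one plus the number of earlier occurrences of $i$. So \eqref{spread} gives
\[
\sum_{S'\in I^j}\omega(S')|b^{S'}|\le\prod_{l=0}^{j-1}\big(\norm{b_I}_1+l\norm b_\infty\big)\le(2\epsilon M)^j .
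\]
Now apply \eqref{cap}, with $\sqrt\omega\le\omega$ and $1/j!\le e^tt^{-j}$.

There are fewer than $2t$ singletons. Summing over assignments and containers,
\[
\Lambda\le(4\Gamma+3)^L\,N^{2t}\,e^{t/2}\,(2u)^L\le(40\Gamma u)^L,
\]
where we used $N^{2t}\le e^L$ and $\Gamma\ge2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{weak}]
\emph{Parameters.} Let $Q=6\Gamma$ and $q=1/(100Q)$. By Lemma~\ref{width} with $\lambda=1/q$ and Markov's inequality, there is $\Theta=C\Gamma^4\ge1$ such that
\begin{align}
\sup_{F\in\rho\cK_A}\Big|\sum_{i\in A}\phi_i(F_i)\Big|\le\rho\Theta \label{noise}
\end{align}
fails with probability at most $1/(20Q)$. Set
\[
\epsilon=10^{-5}/\Theta,\qquad H_0=24Q\Gamma D/\epsilon^3.
\]
Note that $H_0\le C\Gamma^{14}D$. If $N<H_0$, then $f=0$ satisfies \eqref{gain}, so assume $N\ge H_0$.

We first consider a pool of $N$ independent samples whose labels are hidden, and we condition on the covariates. There are $Q$ stages. In each stage, every index that is still closed is \emph{opened} independently with probability $q$, which reveals its label. Let $U$ be the set of indices that are never opened. Write $v_i=v(\bX_i)$ and $\mu_i=\mu(\bX_i)$. The \emph{gain} of $f\in[-1,1]^N$ on a set is the sum of $2f_i\mu_i-f_i^2$ over that set.

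\emph{A procedure with choices.} Choose an integer $H\in[N]$ and start with $A=[N]$. In each stage, choose a set $A'$ from the list of Lemma~\ref{clean} for $A$. Let $T$ be the part of $A'$ opened in this stage. For $i\in A'$, put $\widetilde y_i=\frac{1-q}{q}y_i\mathbf 1\{i\in T\}$. Two operations are available.

\emph{Fit.} Minimize $\sum_{i\in T}\ell(y_iF_i)$ over $F\in1001\epsilon H\cK_{A'}$, and set $f_i=\tanh(F_i/2)$ on $A'$.

\emph{Peel.} Consider the pairs $x=(x^+,x^-)$ of nonnegative vectors in $\R^{A'}$ for which some $F=a'+x^+-x^-$ satisfies
\begin{align}
\begin{gathered}
\norm{a'}_2\le\frac{\norm x_1}{50\sqrt H},\qquad F\in3\epsilon\norm x_1\cK_{A'},\\
\ip F{\widetilde y}\ge0.9\norm x_1 .
\end{gathered}\label{cone}
\end{align}
They form a closed convex cone, because $\norm x_1$ is linear on nonnegative vectors. Let $\bar x=\min\{x,1\}$ entrywise. Over the cone, maximize the concave function
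\[
\Phi(x)=\norm{\bar x}_1-\tfrac12\norm x_1 .
\]
The maximum is attained, since $\Phi(x)\ge\Phi(0)=0$ forces $\norm x_1\le4N$. Set $f=\bar x^+-\bar x^-$ and $P=\{i:\max(x_i^+,x_i^-)\ge1/2\}$.

In both operations, $f$ is zero outside $A'$. In each stage the procedure takes one of four actions. It may stop and output $0$, stop and output the fitted $f$, or stop and output the peeled $f$. Or it may peel and continue with $A=A'\setminus(T\cup P)$. Let $\cF$ be the list of outputs over all sequences of choices. Its size, and the time needed to compute it, are at most
\[
\exp(CQt\Gamma^2/\epsilon)\le\exp(Ct\Gamma^7).
\]

\emph{A good sequence of choices.} For the analysis only, we make the choices with knowledge of $v$. Take $H=\lceil\norm\mu_2^2\rceil$. If $H<H_0$, use the output $0$. Otherwise let $b_i=v_i\mathbf 1\{|v_i|>6\}$ and $a=v-b$. As $\tanh3>0.99$,
\[
|a_i|\le7|\mu_i|,\qquad v_i\mu_i\ge0.99|b_i| .
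\]
In particular, $\norm a_2\le7\sqrt H$ and $\sqrt D\norm a_2\le\epsilon H$.

At the start of a stage, let $M=\norm{b_A}_1$. Before any new label is opened, use Lemma~\ref{clean} to choose $A'$ with
\begin{align}
v_{A'}\in\epsilon(M+H)\cK_{A'}. \label{in}
\end{align}
If $M\le1000H$, fit and stop. Otherwise peel; stop if $|P|\ge H/(8Q)$, and continue if not.

We use \eqref{noise} at most twice per stage, conditionally on the earlier stages. We also require that the sum of $\mu_i^2$ over all opened indices stay at most $H/8$. Its mean is at most $H/100$. If any of these requirements fails, we stop in that stage and output $0$. This has probability at most $0.1+0.08<1/2$. Assume now that it does not happen.

\emph{Peeled points are predictable.} Let $\mu'_i=\mu_i\mathbf 1\{i\notin T\}$ on $A'$. The variables $\widetilde y_i-\mu_i'$ are independent, centered and bounded by $1/q$. Apply \eqref{noise} to $\phi_i(u)=(\widetilde y_i-\mu'_i)u$. By linearity it holds for all $\rho$ at once. With \eqref{cone} and $\norm{\mu'}_2\le\sqrt H$, this gives
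\[
\ip{x^+-x^-}{\mu'}\ge(0.9-3\epsilon\Theta-0.02)\norm x_1\ge0.8\norm x_1 .
\]
The numbers $1\pm\mu_i'$ are nonnegative and $\bar x\le x$. At the maximizer, $\Phi(x)\ge0$, so
\begin{align*}
\norm{\bar x}_1-\ip f{\mu'}&=\sum_i\big[\bar x_i^+(1-\mu_i')+\bar x_i^-(1+\mu_i')\big]\\
&\le0.2\norm x_1\le0.4\norm{\bar x}_1 .
\end{align*}
Since $\norm f_2^2\le\norm{\bar x}_1$, the gain of $f$ on the closed indices is at least $0.2\norm{\bar x}_1\ge|P|/10$.

\emph{Peeling halves $M$.} Let $M'=\norm{b_{A'}}_1$. If $M'\le M/2$, there is nothing to prove. Otherwise $M'>500H$. Let $x^*$ be the pair formed by the positive and negative parts of $b_{A'}$. With $a'=a_{A'}$ and $F=v_{A'}$, it satisfies the first two conditions of \eqref{cone}, by $\norm a_2\le7\sqrt H$ and \eqref{in}. For the third, apply \eqref{noise} to $\phi_i(u)=(\widetilde y_i-(1-q)\mu_i)u$:
\[
\ip{v_{A'}}{\widetilde y}\ge0.99(1-q)M'-3\epsilon\Theta M'\ge0.9M'.
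\]
So $x+x^*/(2M')$ lies in the cone. At indices outside $P$, its entries are at most $1$. The optimality of $x$ gives
\[
0\ge\Phi\Big(x+\frac{x^*}{2M'}\Big)-\Phi(x)\ge\frac{\norm{b_{A'\setminus P}}_1}{2M'}-\frac14 .
\]
Hence the next value of $M$ is at most $M/2$. Initially $M\le e^{3\Gamma}<2^{5\Gamma}$, so the procedure stops within $Q$ stages.

\emph{The fit succeeds.} If $M\le1000H$, then $v_{A'}$ is feasible for the fit, by \eqref{in}. Let $l_i(u)=\ell(y_iu)-\ell(0)$, and apply \eqref{noise} with $\rho=1001\epsilon H$ to
\[
\phi_i(u)=\tfrac{1-q}{q}\mathbf 1\{i\in T\}\,l_i(u)-\mathbf 1\{i\notin T\}\,\E l_i(u).
\]
The minimizer has empirical loss at most that of $v_{A'}$. So its total KL divergence on $A'\setminus T$ is at most $2\rho\Theta$. By Pinsker's inequality,
\[
\sum_{i\in A'\setminus T}(f_i-\mu_i)^2\le4\rho\Theta\le H/20 .
\]
Over all stages, at most $H_0/8\le H/8$ points were deleted through Lemma~\ref{clean}, and at most $H/8$ were peeled. The opened indices carry at most $H/8$ of $\norm\mu_2^2$. Thus
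\[
\sum_{i\in A'\setminus T}\mu_i^2\ge H-1-3H/8\ge H/2,
\]
and the gain on the closed indices is at least $H/4$.

\emph{Selecting from the list.} Let $f^*\in\cF$ be the output of these choices. At the stopping stage, its gain on the closed indices is always nonnegative. If $H\ge H_0$, that gain is at least $H/(80Q)$ with probability at least $1/2$. Later openings are independent of $f^*$, and every closed index survives them with the same probability, which is at least $1/2$. In all cases, the expected gain of $f^*$ on $U$ is therefore at least $(\norm\mu_2^2-H_0)/(320Q)$.

Go through $U$ in increasing order. At index $i$, predict the average $\widehat f_i$ of $f_i$ over $f\in\cF$, with weights proportional to
\[
\exp\Big(-\tfrac18\sum_{j\in U,\,j<i}(f_j-y_j)^2\Big).
\]
The square loss on $[-1,1]$ is $\frac18$-exp-concave. Hence the total square loss of $\widehat f$ on $U$ exceeds that of any $f\in\cF$ by at most $8\log|\cF|$ \cite[Sec.~3.3]{cbl}. Given the covariates and the opened data, $y_i$ is independent of both $\widehat f_i$ and $f_i^*$ for $i\in U$. Taking expectations,
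\begin{align}
\E\sum_{i\in U}(2\widehat f_i\mu_i-\widehat f_i^{\,2})\ge\frac{\norm\mu_2^2-H_0}{320Q}-Ct\Gamma^7 . \label{pool}
\end{align}

To predict at a query point, insert it among the $N-1$ samples at a uniformly random index $i$. Draw the openings conditionally on $i\in U$, and return $\widehat f_i$. This never uses the label of the query. Once the random draws are fixed, it defines a function $f$. The left side of \eqref{pool}, averaged over the covariates, equals $N(1-q)^Q\,\E[2f\mu-f^2]$. Since $1/2\le(1-q)^Q\le1$ and $t\le D$, this proves \eqref{gain}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{hard}]
(i) Let $\bB_0'=\bB_1'\bB_2'^T/\sqrt r$ be an independent copy of $\bB_0$, and put $\varrho=\ip{\bB_0}{\bB_0'}$. For $k$ Gaussian samples with variance $1+\beta$ along a random unit direction, the low-degree formula of \cite{bkw} reads
\[
\sup_{\deg f\le t}\frac{|\E_1f-\E_0f|^2}{\mathrm{Var}_0f}=\sum_{1\le j\le t/2}\binom{k/2+j-1}{j}\beta^{2j}\,\E\varrho^{2j}.
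\]
It extends to our case $\beta=-1$ by continuity.

Realize $\bB_i$ as the polar factor of a standard Gaussian $m_i\times r$ matrix $\bG_i$. Then $\E[\bG_i\mid\bB_i]=c_i\bB_i$, where $rc_i$ is the expected sum of the singular values of $\bG_i$. The expected sums of their squares and fourth powers are $m_ir$ and $m_ir(m_i+r+1)\le3m_i^2r$. H\"older's inequality gives $c_i^2\ge m_i/3$.

We have $r\varrho=\ip{\bB_1'^T\bB_1}{\bB_2'^T\bB_2}$, and the matrices $\bB_i'^T\bG_i$ are independent standard Gaussian $r\times r$ matrices. By Jensen's inequality,
\[
\E\varrho^{2j}\le\Big(\frac9{r^2m_1m_2}\Big)^j(2j-1)!!\prod_{l=0}^{j-1}(r^2+2l).
\]
The binomial coefficient is at most $((k+t)/2)^j/j!$, and $(2j-1)!!\le2^jj!$. So the $j$th term of the sum is at most $(9(k+t)/D_t)^j\le\eta^j$.

(ii) Let $\delta^2=\min\{1,k/n\}/25$. Draw $s\in\{\pm1\}^k$ uniformly, and put $\bZ_j'=\bZ_j+s_je_1e_1^T/10$. Generate each sample from a fresh standard Gaussian $g\in\R^k$ by
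\[
\bX=\frac1{\sqrt k}\sum_jg_j\bZ_j',\qquad\bbP(y=1\mid g)=p:=\psi\Big(\frac{\delta\ip gs}{\sqrt k}\Big).
\]
Train the predictor on $n$ samples, cutting it off at its time limit, and let $\widehat p=\psi(\widehat\theta(\bX))$. Let $\widehat s$ be the average of $\widehat p\,g$ over $n'=\lceil400k/\delta^2\rceil$ further draws. Accept if $\widehat s_js_j>0$ for a uniformly random $j\in[k]$.

Under $\bbP_1$, condition on $\bB_0$, $s$ and the $\bZ_j$. The samples then follow \eqref{model} with centered Gaussian covariates and $\bB=10\delta\bB_0/(\bB_0)_{11}$. The logit has variance $\delta^2\le1$, so $\E\,\cE\le\delta^2/200$. Stein's identity gives $\E[pg]=\alpha\delta s/\sqrt k$, where $\alpha=\E\psi'(\delta g_1)\ge3/16$ because $\psi'(u)\ge\frac14-\frac{u^2}{16}$. By the inequalities of Bessel and Pinsker,
\[
\E\norm{\widehat s-\alpha\delta s/\sqrt k}_2^2\le\tfrac12\E\,\cE+k/n'\le\delta^2/200 .
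\]
The test therefore rejects with probability at most $1/(200\alpha^2)<0.15$.

Under $\bbP_0$, flipping $s_j$ changes the joint law of the $\bZ'_l$, the vectors $g$ and the labels by KL divergence at most
\[
\frac{(1/5)^2}{2}+\frac n8\cdot\frac{4\delta^2}{k}\le0.04 .
\]
Here we used that logits differing by $u$ give divergence at most $u^2/8$. By Pinsker's inequality, the test accepts with probability at most $(1+\sqrt{0.02})/2<0.58$. The two acceptance probabilities differ by more than $1/4$.
\end{IEEEproof}

\end{document}
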